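# How Shallow Networks Filter Each Frequency: the ReLU Gram Spectrum on the Ball

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Zhao, Zhong and Zhou traced the low-pass behavior of two-layer ReLU networks to the decay $\lambda_k=\Theta(k^{-(d+3)/d})$ of the Gram kernel on the unit ball. We determine this spectrum mode by mode, in every dimension $d\ge2$ and for every positive integer power of ReLU. Outside finitely many angular degrees, we prove that (1) the spectral problem is exactly equivalent to a Dirichlet problem in dimension three or one, (2) each eigenfrequency $\mu$ is a Bessel zero plus an explicit shift, up to $O(\mu^{-1})$, and (3) each eigenmode is a Bessel mode, up to $O(\mu^{-1/2})$. Both errors are uniform in the angular and radial indices. This gives an expansion of $\lambda_k$ with two explicit terms and a power-saving remainder.

**Keywords:** shallow neural networks; Gram kernel; Bessel zeros; Wiener–Hopf factorization; Weyl remainder.

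## 1. Introduction

Fitting the output weights of a two-layer network is a least squares problem whose matrix records the correlations between neurons. The eigenvalues of this Gram matrix decide which components of a target survive roundoff and how quickly gradient descent recovers them. The eigenvectors say what these components are.

Zhang, Zhao, Zhong and Zhou [1] built their explanation of the difficulty with high frequencies on this observation. In one dimension they diagonalized the Gram kernel. On the ball in $\mathbb R^d$ they found the order of its eigenvalues, but left the eigenpairs undetermined. We address three questions in that setting:

- the value of each individual eigenvalue;
- the distance of each eigenmode from a generalized Fourier mode;
- the number of modes above a given precision threshold.

### 1.1 Literature review

For $\mathrm{ReLU}^m$ on the ball, [1] obtains $\lambda_k=\Theta(k^{-(d+2m+1)/d})$, by a formal argument when $m>1$. It also argues, without a rate, that an eigenmode of angular degree $\ell$ resembles a Bessel mode when its frequency is much larger than $\ell^2$. This range contains a vanishing fraction of the modes.

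One-dimensional Gram matrices are studied in [2, 3]. For quasi-uniform neurons, all eigenvalues are known up to constant factors on spheres [4], and on bounded domains when the neurons are multiplied by an interior cutoff [5].

The Radon description of ReLU networks [6] relates the Gram kernel to a negative power of the Laplacian restricted to the domain. The leading eigenvalue asymptotics of such operators go back to Birman and Solomyak [7]. For positive powers, Frank and Geisinger [8] found a second term for eigenvalue sums. Ivrii [9] found one for the counting function, with remainder $o(\mu^{d-1})$, and posed negative powers as a problem. Counting results of this kind do not locate an eigenvalue with prescribed angular and radial indices.

Several ingredients below have precedents.

- The half-line phase shift is of the type computed by Kwaśnicki [10], who located the eigenvalues of the fractional Laplacian on an interval in [11].
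- Dyda, Kuznetsov and Kwaśnicki [12] used Bochner's relation to exchange angular degree and dimension. Bessel zeros of shifted order already appear for the Newton potential on a ball [13].
- Passing from Bessel zeros to a lattice point problem is the method of Kuznetsov and Fedosov [14] and Colin de Verdière [15] for the Laplacian.

We are not aware of an earlier eigenvalue formula for the Gram kernel that is uniform in the angular degree, or of a power saving after the second term.

### 1.2 Contributions

- We reduce the Gram kernel exactly to a Dirichlet problem (Theorem 2.1). In odd dimensions this gives the eigenpairs through a finite Bessel determinant.
- We locate individual eigenfrequencies to within $O(\mu^{-1})$ and eigenmodes to within $O(\mu^{-1/2})$ (Theorem 2.2). The estimates include the modes concentrated at the boundary, for which $\ell\sim\mu$.
- We count the modes below frequency $\mu$ with remainder $O(\mu^{d-4/3})$ (Theorem 2.3), and transfer the expansion to networks of finite width (Corollary 4.1).

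Section 2 states the theorems and proves the reduction. Section 3 analyzes the boundary layer of an eigenmode. Section 4 counts the modes, and Section 5 discusses limitations. One technical estimate is proved in Appendix A.

## 2. Gram kernel and its spectrum

Fix integers $d\ge2$ and $m\ge1$, and let $\sigma(t)=\max(t,0)^m/m!$. Let $D$ be the unit ball of $\mathbb R^d$, and give $V=\mathbb S^{d-1}\times[-1,1]$ its unnormalized product measure. Define

$$T\phi(x)=\int_V\sigma(w\cdot x-b)\phi(w,b)\,dw\,db,\qquad x\in D .$$

The Gram kernel $\int_D\sigma(w\cdot x-b)\sigma(w'\cdot x-b')\,dx$ is the kernel of $T^*T$. Its positive eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ are the eigenvalues of $K=TT^*$ on $L^2(D)$. The eigenfunctions $u=T\phi$ of $K$ are the eigenmodes considered in [1]. Put

$$s=\frac{d+2m+1}{2}\ge\frac52,\qquad c_d=2(2\pi)^{d-1}.$$

All constants in the main results depend only on $d$ and $m$.

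For a homogeneous harmonic polynomial $Y$ of degree $\ell$, let $X_Y$ be the space of functions $f(|x|)Y(x)$ in $L^2(D)$. By rotation invariance, $K$ preserves $X_Y$, and its eigenvalues there depend only on $\ell$. Write them as

$$\lambda_{\ell,j}=c_d\,\mu_{\ell,j}^{-2s},\qquad \mu_{\ell,1}\le\mu_{\ell,2}\le\cdots .$$

Each occurs in $(\lambda_k)$ with multiplicity $d_\ell$, the dimension of the space of such $Y$. We call $\mu_{\ell,j}$ an eigenfrequency and set

$$\beta=\ell+\frac d2-1,\qquad \nu=\beta-s=\ell-m-\frac32 .$$

Let $z_{\nu,j}$ be the $j$th positive zero of $J_\nu$. We use three classical facts. The zeros increase with $\nu$. Consecutive zeros are at least $\pi$ apart if $|\nu|\ge\frac12$. Finally, $z_{\nu,1}\ge\nu+\nu^{1/3}$ for $\nu>0$.

### 2.1 Exact reduction

By the Dirichlet problem for $(-\Delta)^s$ on a ball we mean the eigenvalue problem for the form $\|(-\Delta)^{s/2}v\|^2$ on functions $v\in H^s$ supported in the closed ball.

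**Theorem 2.1.** *For $\ell\ge m+2$, the numbers $\mu_{\ell,j}^{2s}$ are the Dirichlet eigenvalues of $(-\Delta)^s$ on the unit ball of $\mathbb R^3$ in angular degree $\ell-m-2$. For $\ell=m+1$, they are its Dirichlet eigenvalues on even functions on $(-1,1)$. For all $\ell>m$ and $j\ge1$,*

$$z_{\nu,j}\le\mu_{\ell,j}\le z_{\beta-1,j}.\tag{2.1}$$

*For $\ell\le m$, we have $\mu_{\ell,j}\le\mu_{\ell+2m,j}\le\mu_{\ell,j+m}$.*

*Proof.* Write $\hat u(\xi)=\int e^{-ix\cdot\xi}u\,dx$. Suppose $u\in L^2(D)$ is orthogonal to the polynomials of degree at most $m$. Then $T^*u(w,b)=\int_D\sigma(w\cdot x-b)u\,dx$, considered for all real $b$, vanishes when $|b|\ge1$. Moreover, $(-\partial_b)^{m+1}T^*u$ is the Radon transform of $u$. The Fourier slice theorem gives

$$\langle Ku,u\rangle=\frac1{2\pi}\int_{\mathbb S^{d-1}}\int_{\mathbb R}\frac{|\hat u(\rho w)|^2}{\rho^{2m+2}}\,d\rho\,dw=\frac{c_d}{(2\pi)^d}\int_{\mathbb R^d}|\xi|^{-2s}|\hat u|^2\,d\xi .\tag{2.2}$$

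For an even entire function $F$ of exponential type at most one, set

$$I_a(F)=\int_0^\infty|F(\rho)|^2\rho^{2a+1}\,d\rho .$$

By Bochner's relation and the Paley–Wiener theorem, the Fourier transforms of the elements of $X_Y$ are exactly the functions $F(|\xi|)Y(\xi)$ with $I_\beta(F)<\infty$. If $\ell>m$, then (2.2) applies on all of $X_Y$. Hence

$$\mu_{\ell,j}^{2s}=\min_{\dim S=j}\ \max_{0\ne F\in S}\frac{I_{\nu+s}(F)}{I_\nu(F)}.\tag{2.3}$$

Let $Y'$ be a homogeneous harmonic polynomial of degree $\nu-\frac12$ on $\mathbb R^3$. If $\nu=-\frac12$, take $Y'=1$ on $\mathbb R$. Define $v$ by $\hat v=F(|\xi|)Y'(\xi)$. The same two theorems show that $v$ ranges over the Dirichlet form domain in the symmetry class of $Y'$. The quotient in (2.3) is $\|(-\Delta)^{s/2}v\|^2/\|v\|^2$. This proves the equivalence, and corresponding eigenfunctions have the same $F$.

By Hölder's inequality, $\log I_a$ is convex in $a$. Therefore

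$$\frac{I_{\nu+1}}{I_\nu}\le\Big(\frac{I_{\nu+s}}{I_\nu}\Big)^{1/s}\le\frac{I_\beta}{I_{\beta-1}}.$$

The outer quotients are those of Dirichlet Laplacians, with min–max values $z_{\nu,j}^2$ and $z_{\beta-1,j}^2$. This proves (2.1).

If $\ell\le m$, the functions $F=\rho^{2m}\widetilde F$ form a subspace of codimension $m$. On it, (2.2) holds and gives the quotient for degree $\ell+2m$. The last assertion follows by interlacing. ∎

**Remark (odd dimensions).** If $d$ is odd, then $s$ is an integer. Put $\omega=e^{i\pi/s}$. The regular solutions of $(-\Delta)^sv=\mu^{2s}v$ are built from $J_\nu(\omega^a\mu r)$, $0\le a<s$. Impose the clamped boundary conditions using $-r^{-1}\partial_r(r^{-\nu}J_\nu)=r^{-\nu-1}J_{\nu+1}$. For $\ell>m$, the eigenfrequencies are then exactly the positive roots of

$$\det\big[\omega^{ab}J_{\nu+b}(\omega^a\mu)\big]_{b,a=0}^{s-1}=0 .$$

If $(\eta_a)$ is a null vector of this matrix, the Gram eigenmode is $r^{1-d/2}\sum_a(-1)^a\eta_aJ_\beta(\omega^a\mu r)\,Y(x/r)$, where $r=|x|$.

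### 2.2 Main results

In even dimensions the Dirichlet problem is nonlocal. The next theorem treats both parities at once. Define

$$p(y)=\frac{y^s-1}{y-1},\qquad \gamma_s(x)=\frac1\pi\int_0^\infty\frac{\log\big(p(x^2+\zeta^2)/s\big)}{x^2+\zeta^2-1}\,d\zeta ,\qquad |x|\le1.\tag{2.4}$$

Both singularities are removable, with $p(1)=s$. For $s\ge1$, the function $\gamma_s(x)$ is nonnegative and jointly continuous, and $\gamma_1=0$. It is $C^2$ in $x$ when $s\ge2$.

**Theorem 2.2.** *There is a constant $C$ such that the following hold for all $\ell>m$ and $j\ge1$.*

*(i) The eigenfrequency satisfies*

$$\Big|\mu_{\ell,j}-z_{\nu,j}-\gamma_s\Big(\frac{\nu}{z_{\nu,j}}\Big)\Big|\le\frac{C}{z_{\nu,j}}.$$

*(ii) Every real eigenmode $u\in X_Y$ with eigenfrequency $\mu=\mu_{\ell,j}$ satisfies*

$$\min_{a\in\mathbb R}\Big\|u-a\,|x|^{1-d/2}J_\beta(\mu|x|)\,Y\Big(\frac{x}{|x|}\Big)\Big\|_{L^2(D)}\le C\mu^{-1/2}\|u\|_{L^2(D)}.$$

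The rate in (ii) is the one obtained in [1] for $d=1$.

Let $N_\ell(\mu)=\#\{j:\mu_{\ell,j}\le\mu\}$ and $N(\mu)=\sum_\ell d_\ell N_\ell(\mu)$. Thus exactly $N((c_d/\varepsilon)^{1/(2s)})$ eigenvalues are at least $\varepsilon$. Put

$$\vartheta(x)=s\arccos x-\sqrt{1-x^2}\,\gamma_s(x),$$

$$A=\frac1{2^d\,\Gamma(\frac d2+1)^2},\qquad B=\frac2{(d-2)!}\int_0^1x^{d-2}\Big(\frac{\vartheta(x)}\pi-\frac14\Big)dx .$$

**Theorem 2.3.** *As $\mu\to\infty$,*

$$N(\mu)=A\mu^d+B\mu^{d-1}+O(\mu^{d-4/3}).\tag{2.5}$$

*Consequently,*

$$\lambda_k=c_d\Big(\frac Ak\Big)^{2s/d}\Big[1+\frac{2sB}{dA}\Big(\frac Ak\Big)^{1/d}+O\big(k^{-4/(3d)}\big)\Big].\tag{2.6}$$

**Remark.** For ReLU in three dimensions, $s=3$ and $p(y)=|y+e^{i\pi/3}|^2$. The integrals are elementary and give

$$B=\frac38-\frac{\sqrt3\,(4-\log3)}{8\pi},\qquad \lambda_k=\frac{32}{81k^2}\Big[1+2B\Big(\frac{9\pi}2\Big)^{2/3}k^{-1/3}+O(k^{-4/9})\Big].$$

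The coefficient of $k^{-1/3}$ is about $2.05$.

## 3. Boundary layer analysis

Applying the Helmholtz operator to an eigenfunction leaves a distribution concentrated near the boundary. We show that this distribution acts on Helmholtz solutions like a point mass at depth $\gamma_s$. It also annihilates the regular Bessel solution, which must therefore almost vanish at that depth.

### 3.1 Mathematical setup

To identify the index $j$, we will deform the exponent to $1$. In Sections 3.1 and 3.2 and Appendix A, we therefore let $s$ range over $[1,s_*]$, where $s_*=(d+2m+1)/2$. The order $\nu\in\{-\frac12,\frac12,\frac32,\dots\}$ does not vary with $s$.

Set $\kappa=7/4$. We take either $\theta=1/10$ with $s$ arbitrary, or $\theta=1$ with $s=s_*$. In both cases

$$\kappa+\theta<2s,\qquad \tfrac32+3\theta<2s,\tag{3.1}$$

with a uniform margin. All estimates are uniform in $s$ and $\nu$.

Let $L=-\Delta$ on the symmetry class in Theorem 2.1. We identify $r^{-1}\varphi(r)Y'(x/r)$ with its profile $\varphi$, where $Y'$ is normalized on the sphere. If $\nu=-\frac12$, we identify an even function with its restriction to $r>0$.

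Let $\mu^{2s}$ be a Dirichlet eigenvalue, and assume that $\mu$ is large. The lower bound in (2.1) holds for every $s\ge1$, so $\mu>\nu$. Dilate a real eigenfunction $v$ to the ball of radius $\mu$, and put

$$g=(L-1)v,\qquad f=(L^s-1)v=p(L)g,\qquad \|g\|_{H^{s-2}}=1 .$$

Then $g$ is supported in the closed ball, $f$ vanishes in the open ball, and $\|f\|_{H^{-s}}\le C$.

In the depth variable $t=\mu-r$,

$$L=-\partial_t^2+U(t),\qquad U(t)=\frac{\alpha}{(1-t/\mu)^2},\qquad \alpha=\frac{\nu^2-1/4}{\mu^2}\in[0,1).$$

Primes denote derivatives in $t$. Set

$$L_0=-\partial_t^2+\alpha,\qquad \tau=\sqrt{1-\alpha},\qquad \gamma=\gamma_s(\sqrt\alpha),\qquad \|\varphi\|_{a,b}=\|\langle t\rangle^b\varphi\|_{H^a(\mathbb R)},$$

where $\langle t\rangle=(1+t^2)^{1/2}$. On $|t|\le\mu/2$, the potential and its derivatives are uniformly bounded. For functions supported in $|t|\le\mu/4$, the Sobolev norms of the function and of its profile are therefore uniformly equivalent.

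Choose smooth cutoffs $\chi$ and $\tilde\chi$ that are fixed functions of $t/\mu$. The first equals one near $0$ and is supported in $|t|\le\mu/8$. The second equals one on $|t|\le\mu/6$ and is supported in $|t|\le\mu/4$.

Consider a multiplier $\Phi$ on $\mathbb R^q$ that is smooth away from $0$ and is a symbol of finite order at infinity. We say it has *regularity* $b>0$ if, near $0$, it is a smooth function plus a function $\Phi_0$ with $|\partial^\iota\Phi_0|\le C_\iota|\xi|^{b-|\iota|}$ for all multi-indices $\iota$. A dyadic decomposition in $\xi$ gives the standard kernel bound

$$|\partial^\iota\check\Phi(x)|\le C_\iota|x|^{-q-b},\qquad |x|\ge1.\tag{3.2}$$

**Lemma 3.1.** *Let $\Phi$ have regularity $b$, and let $h\in H^{-M}(\mathbb R^q)$ vanish on $|x|<\mu$. With $t=\mu-|x|$, for every $\iota$,*

$$\|t^b\partial^\iota(\check\Phi*h)\|_{L^2(t\ge2)}\le C\|h\|_{H^{-M}},$$

*where $C$ is independent of $\mu$.*

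*Proof.* Write $h$ as a finite sum of derivatives of functions $h_a$ with $\|h_a\|_{L^2}\le C\|h\|_{H^{-M}}$. After multiplying by a cutoff, we may assume that they are supported in $t\le1$. A point with $t\ge2$ is at distance at least $t/2$ from this set. By (3.2), $t^b|\partial^\iota(\check\Phi*h)|$ is bounded there by a constant times the sum of the Hardy–Littlewood maximal functions of the $h_a$. The maximal theorem completes the proof. ∎

The multiplier $1/p(|\xi|^2)$ has regularity $2s$. Apply the lemma to $g=p(L)^{-1}f$ for $t\ge2$, and use the normalization of $g$ for $t\le3$. For every fixed $a$, this gives

$$\|\chi g\|_{s-2,2s}\le C,\qquad \|(1-\chi)g\|_{H^a}\le C_a\mu^{-2s}.\tag{3.3}$$

The next lemma replaces the potential by its boundary value. It is proved in Appendix A.

**Lemma 3.2.** *If $\varphi$ is supported in $|t|\le\mu/8$, then*

$$\|\tilde\chi\,p(L)\varphi-p(L_0)\varphi\|_{-s,\kappa}\le C\mu^{-\theta}\|\varphi\|_{s-2,2s}.$$

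### 3.2 Location of the eigenvalues

Pairings in this subsection are bilinear.

**Lemma 3.3.** *There is a number $c$ with $C^{-1}\le|c|\le C$ such that*

$$\langle\chi g,\varphi\rangle=c\,\varphi(\gamma)+O(\mu^{-\theta})$$

*for every solution of $L_0\varphi=\varphi$ with $|\varphi(0)|,|\varphi'(0)|\le1$.*

*Proof.* **Factorization.** For $\operatorname{Im}\zeta<0$, define

$$\log P(\zeta)=\frac1\pi\int_0^\infty\frac{i\zeta}{\eta^2-\zeta^2}\log p(\alpha+\eta^2)\,d\eta .$$

Its real part is the Poisson integral of $\frac12\log p(\alpha+\eta^2)$. Hence $|P(\zeta)|^2=p(\alpha+\zeta^2)$ on the real line, and $|P(\zeta)|\asymp|\zeta-i|^{s-1}$ in the closed lower half-plane. Viewed as Fourier multipliers, $P^{\pm1}$ therefore preserve support in $t\ge0$, and $\bar P^{\pm1}$ preserve support in $t\le0$. Subtracting $\log s$ inside the integral gives

$$P(\pm\tau)=\sqrt s\,e^{\pm i\tau\gamma}.\tag{3.4}$$

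The function $\partial_\zeta\log p(\alpha+\zeta^2)$ is uniformly bounded in $H^1(\mathbb R)$. So is $\partial_\zeta\log P$, because the Hilbert transform is bounded on $H^1$. Thus $(\langle\zeta\rangle^{1-s}P)^{\pm1}$ are bounded functions whose derivatives are bounded in $H^1$. They multiply $H^2(\mathbb R_\zeta)$ boundedly, and hence also $H^\kappa(\mathbb R_\zeta)$. It follows that

$$\|P\varphi\|_{a-s+1,\kappa}\asymp\|\varphi\|_{a,\kappa}\asymp\|\bar P\varphi\|_{a-s+1,\kappa}.\tag{3.5}$$

**The shape of the layer.** Lemma 3.2, (3.1) and (3.3) give

$$p(L_0)(\chi g)=\tilde\chi f+R,\qquad \|R\|_{-s,\kappa}\le C\mu^{-\theta}.$$

Put $h=P(\chi g)$ and $R_*=\bar P^{-1}R$. Then $h$ is supported in $t\ge0$, while $h-R_*=\bar P^{-1}(\tilde\chi f)$ is supported in $t\le0$. Also,

$$\|h\|_{-1,\kappa}\asymp1,\qquad \|R_*\|_{-1,\kappa}\le C\mu^{-\theta}.$$

Write a test function as $\psi=\psi(0)e^{-|t|}+\psi_++\psi_-$ with $\psi_\pm\in H^1_0(\mathbb R_\pm)$. The support properties imply

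$$\langle h,\psi\rangle=c_0\psi(0)+\langle R_*,\psi_+\rangle,\qquad c_0=\langle h,e^{-|t|}\rangle .$$

Since $\|\psi_+\|_{1,-\kappa}\le C\|\psi\|_{1,-\kappa}$, we obtain $\|h-c_0\delta\|_{-1,\kappa}\le C\mu^{-\theta}$. In particular, $|c_0|\asymp1$. By (3.5),

$$\|\chi g-c_0P^{-1}\delta\|_{s-2,\kappa}\le C\mu^{-\theta}.$$

**Testing.** A solution $\varphi$ as in the statement satisfies $|\varphi|\le1+|t|$ and has bounded derivatives. Since $\kappa>3/2$, we have $\|\varphi\|_{2-s,-\kappa}\le C$, even when $\tau$ is small. It is a combination of $e^{\pm i\tau t}$, so (3.4) gives

$$\langle P^{-1}\delta,\varphi\rangle=s^{-1/2}\varphi(\gamma).$$

The lemma follows with $c=c_0s^{-1/2}$. ∎

Let $e$ be a real multiple of $\sqrt r\,J_\nu(r)$, viewed as a function of $t$ and normalized by $e(0)^2+e'(0)^2=1$. It solves $Le=e$ and represents a smooth function on the whole space.

**Lemma 3.4.** *The number $\mu-\gamma$ is within $C\mu^{-\theta}$ of a positive zero of $J_\nu$. Moreover, $\|v\|_{L^2}\ge C^{-1}\mu^{1/2}$.*

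*Proof.* The energy $E=e'^2+(1-U)e^2$ satisfies $E'=-U'e^2\le0$. Hence $|e'|\le1$ for $t\ge0$ as long as $U\le1$. Where $U>1$, the function $|e|$ is increasing and convex in $r$, so the same bound holds. Therefore

$$|e'|\le1,\qquad |e|\le1+t\qquad(0\le t\le\mu).$$

Integrating the identity $2e^2=\partial_r(rE-e\,\partial_re)$ also gives $\|e\|_{L^2(0,\mu)}\le C\mu^{1/2}$.

Let $e_0$ solve $L_0e_0=e_0$ with the same Cauchy data at $t=0$. On $-1\le t\le\mu/4$,

$$(\partial_t^2+\tau^2)(e-e_0)=(U-\alpha)e=O(\langle t\rangle^2/\mu).$$

Use variation of constants and $|\sin\tau t|/\tau\le|t|$. On this interval, $e-e_0$ and each of its derivatives are bounded by

$$C\min\{\langle t\rangle,\ \mu^{-1}\langle t\rangle^4\}\le C\mu^{-\theta}\langle t\rangle^{1+3\theta}.$$

The same bound holds for $(1-t/\mu)e'-e_0'$. By (3.1), (3.3) and Lemma 3.3, applied to $e_0$ and to $e_0'$,

$$\langle g,e\rangle=c\,e(\gamma)+O(\mu^{-\theta}),\qquad \langle g,(1-t/\mu)e'\rangle=c\,e'(\gamma)+O(\mu^{-\theta}).\tag{3.6}$$

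Since $v$ has compact support, $\langle g,e\rangle=\langle v,(L-1)e\rangle=0$. Thus $e(\gamma)=O(\mu^{-\theta})$. Both $\gamma$ and the coefficients of the equation near $[0,\gamma]$ are bounded, so the Cauchy data of $e$ at $\gamma$ have norm comparable to one. Hence $|e'(\gamma)|\ge C^{-1}$. As $e''$ is bounded nearby, $e$ has a zero within $C\mu^{-\theta}$ of $\gamma$.

Finally, $(L-1)(r\partial_re)=2e$. Therefore

$$2\langle v,e\rangle=\langle g,r\partial_re\rangle=-\mu\,\langle g,(1-t/\mu)e'\rangle .$$

By (3.6), the right side has modulus at least $\mu/C$. The Cauchy–Schwarz inequality gives the bound on $\|v\|$. ∎

*Proof of Theorem 2.2(i).* Fix $\nu$ and $j$, and let $\mu_j(s)$ be defined by (2.3) for $s\in[1,s_*]$. Then $\mu_j(s)\ge z_{\nu,j}=\mu_j(1)$.

The function $\mu_j(s)$ is continuous. Smooth functions with compact support in the ball are dense in each form domain. Hence $\mu_j$ is an infimum of continuous functions, and is upper semicontinuous. If $s_a\to s$, the first $j$ orthonormal eigenfunctions are bounded in $H^1$. They converge in $L^2$ along a subsequence, and Fatou's lemma on the Fourier side gives lower semicontinuity.

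Suppose $z_{\nu,j}$ exceeds a large constant. By Lemma 3.4 with $\theta=1/10$, the continuous function

$$s\longmapsto\mu_j(s)-\gamma_s\Big(\frac{\sqrt{\nu^2-1/4}}{\mu_j(s)}\Big)$$

always lies within distance $1$ of a zero of $J_\nu$. It equals $z_{\nu,j}$ at $s=1$, and the zeros are at least $\pi$ apart. The nearest zero is therefore $z_{\nu,j}$ for every $s$.

At $s=s_*$, apply Lemma 3.4 with $\theta=1$. It gives in particular $\mu_j=z_{\nu,j}+O(1)$. Since $\gamma_s$ is even and Lipschitz, replacing its argument by $\nu/z_{\nu,j}$ costs $O(1/z_{\nu,j})$. This proves (i) for all but finitely many pairs $(\ell,j)$. Enlarging $C$ covers the rest. ∎

### 3.3 Shape of the eigenmodes

From now on $s=s_*$.

*Proof of Theorem 2.2(ii).* We may assume that $\mu$ is large. Dilate $u$ to the ball $D_\mu\subset\mathbb R^d$ of radius $\mu$. Normalize $Y$ on the sphere, and scale $u$ so that it has the same Fourier profile $F$ as $v$, up to a phase. Then $I_{\nu+s}(F)=I_\nu(F)$. With $G=(\rho^2-1)F$, Lemma 3.4 and the normalization of $g$ give

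$$\|u\|\asymp\|v\|\ge C^{-1}\mu^{1/2},\qquad \int_0^\infty\langle\rho\rangle^{2s-4}|G|^2\rho^{2\nu+1}\,d\rho\le C.\tag{3.7}$$

In this proof, $L$ denotes $-\Delta$ on $\mathbb R^d$.

**Localization of the residual.** Put $\tilde g=(L-1)u$ and $M=\lceil s\rceil$. For $|\iota|=M$, set

$$f_\iota=\partial^\iota(1-L^{-s})u=\partial^\iota L^{-s}p(L)\tilde g .$$

Derivatives of order $M>m$ of test functions annihilate polynomials of degree at most $m$. The eigenvalue equation and the polarized form of (2.2) therefore show that $f_\iota$ vanishes in $D_\mu$. Since $M\ge s$, (3.7) gives

$$\|f_\iota\|_{H^{-M}}^2\le C\int_0^\infty\frac{\rho^{2M-2s}}{\langle\rho\rangle^{2M}}\,p(\rho^2)^2|G|^2\rho^{2\nu+1}\,d\rho\le C .$$

We recover $\tilde g$ by applying the multipliers

$$\frac{M!}{\iota!}\,\frac{(-i\xi)^\iota|\xi|^{2s-2M}}{p(|\xi|^2)}$$

to the $f_\iota$ and summing. They have regularity $2s-M\ge2$. Thus (3.7) and Lemma 3.1 yield

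$$\|\tilde g\|_{H^{-2}}+\|t^2\tilde g\|_{L^2(t\ge2)}\le C.\tag{3.8}$$

**A weighted estimate.** Let $\psi$ be $u$ minus its orthogonal projection in $L^2(D_\mu)$ onto the Bessel mode, extended by zero. Then $\hat\psi$ vanishes on the unit sphere. Divide its profile by $\rho^2-1$ and apply the Paley–Wiener theorem. This gives $\varphi\in H^2(\mathbb R^d)$, supported in $\overline{D_\mu}$, with $(L-1)\varphi=\psi$. We claim that

$$\|\varphi\|_{H^2(0<t<3)}+\|t^{-2}\varphi\|_{L^2(D_\mu)}\le C\|\psi\|.\tag{3.9}$$

Pass to profiles by multiplying by $r^{(d-1)/2}$. The equation becomes

$$-\varphi''+(\widetilde U-1)\varphi=\psi,\qquad \varphi(0)=\varphi'(0)=0,$$

where $\widetilde U=r_0^2/(\mu-t)^2$ and $r_0^2=\beta^2-\frac14$. The turning point is $t_0=\mu-r_0$. Since $r_0\le\nu+s$ and $\mu\ge z_{\nu,1}$, we have $t_0\ge C^{-1}\mu^{1/3}$. The bound on $0<t<3$ follows directly from the equation.

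On $[0,t_0]$, the energy $\widetilde E=\varphi'^2+(1-\widetilde U)\varphi^2$ satisfies $\widetilde E'\le2|\psi|\widetilde E^{1/2}$. Hence $|\varphi'(t)|\le\int_0^t|\psi|$. Two applications of Hardy's inequality, and one of Cauchy–Schwarz, give

$$\|t^{-2}\varphi\|_{L^2(0,t_0)}\le C\|\psi\|,\qquad |\varphi(t_0)|\le t_0^{3/2}\|\psi\| .$$

On $[t_0,\mu]$, write $\varphi=\varphi_1+\varphi_2$, where $\varphi_1$ is the regular homogeneous solution with $\varphi_1(t_0)=\varphi(t_0)$. Its modulus decreases in $t$. The function $\varphi_2$ vanishes at both ends, and $\widetilde U-1\ge(t-t_0)/\mu$. By scaling, the Dirichlet operator $-\partial_t^2+(t-t_0)/\mu$ on $t>t_0$ is bounded below by $C^{-1}\mu^{-2/3}$. Therefore

$$\|t^{-2}\varphi\|_{L^2(t_0,\mu)}\le t_0^{-3/2}|\varphi(t_0)|+Ct_0^{-2}\mu^{2/3}\|\psi\|\le C\|\psi\| .$$

This proves (3.9).

**Conclusion.** Split $\varphi$ with a cutoff that varies on $2\le t\le3$. By (3.8) and (3.9),

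$$\|\psi\|^2=\langle u,(L-1)\varphi\rangle=\langle\tilde g,\varphi\rangle\le C\|\psi\| .$$

Thus $\|\psi\|\le C$, and (3.7) gives $\|\psi\|\le C\mu^{-1/2}\|u\|$. Dilation preserves this ratio. ∎

## 4. Number of resolved modes

### 4.1 The continuous kernel

Let $\Theta(x)=\sqrt{1-x^2}-x\arccos x$. We use two known results.

First, the uniform estimate of the Bessel phase [17, 18] gives, for $0\le\nu<z$,

$$\#\{j:z_{\nu,j}\le z\}=\Big\lfloor\frac z\pi\Theta\Big(\frac\nu z\Big)+\frac14+O\Big(\frac{z^2}{(z^2-\nu^2)^{3/2}}\Big)\Big\rfloor,\tag{4.1}$$

with an absolute constant.

The second is van der Corput's estimate [19]. If $\phi''\asymp\Lambda\le1$ on an interval $I$, then

$$\sum_{a\in I\cap\mathbb Z}\Big(\{\phi(a)\}-\frac12\Big)=O\big(|I|\Lambda^{1/3}+\Lambda^{-1/2}\big),\tag{4.2}$$

where braces denote the fractional part.

*Proof of Theorem 2.3.* Put $x=\beta/\mu$ and, in this proof, $\tau=\sqrt{1-x^2}$. Suppose first that $\ell\ge m+2$ and $\beta\le\mu-\mu^{1/3}$. By Theorem 2.2(i), $N_\ell(\mu)$ lies between the numbers of zeros of $J_\nu$ below $\mu-\gamma_s(x)\pm C/\mu$.

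At $(z,\nu)=(\mu,\beta)$, the function $z\Theta(\nu/z)$ has gradient $(\tau,-\arccos x)$. Its second derivatives are $O(1/(\mu\tau))$ within bounded distance of this point. Taylor's formula and (4.1) give

$$N_\ell(\mu)=\Big\lfloor\phi(\beta)+O\Big(\frac1{\mu\tau^3}\Big)\Big\rfloor,\qquad \phi(\beta)=\frac{\mu\Theta(x)+\vartheta(x)}\pi+\frac14 .\tag{4.3}$$

Split this range into dyadic blocks $H\le\mu-\beta<2H$, with $\mu^{1/3}\le H\le\mu$. On each block $\tau^2\asymp H/\mu$, and

$$\phi''(\beta)=\frac1{\pi\mu\tau}+O\Big(\frac1{\mu^2\tau^3}\Big)\asymp(\mu H)^{-1/2}.$$

Bound the error in (4.3) from each side by the constant $\pm C\mu^{1/2}H^{-3/2}$. The weights $d_\ell$ are positive, monotone and $O(\mu^{d-2})$. By (4.2) and partial summation,

$$\Big|\sum_{\text{block}}d_\ell\Big(N_\ell(\mu)-\phi(\beta)+\frac12\Big)\Big|\le C\mu^{d-2}\Big(H^{5/6}\mu^{-1/6}+(\mu H)^{1/4}+(\mu/H)^{1/2}\Big).$$

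The sum over all blocks is $O(\mu^{d-4/3})$.

Two ranges remain.

- For $\ell\le m+1$, Theorem 2.1 and (4.1) give $N_\ell(\mu)=\mu/\pi+O(1)=\phi(\beta)+O(1)$.
- For $\beta>\mu-\mu^{1/3}$, (2.1), (4.1) and monotonicity of the zeros give $N_\ell(\mu)=O(1)$. The count vanishes once $\nu\ge\mu$, and $\phi=O(1)$ on $[\mu-\mu^{1/3},\mu]$. This range contributes $O(\mu^{d-5/3})$.

We have proved

$$N(\mu)=\sum_{\beta\le\mu}d_\ell\Big[\frac\mu\pi\Theta\Big(\frac\beta\mu\Big)+\frac1\pi\vartheta\Big(\frac\beta\mu\Big)-\frac14\Big]+O(\mu^{d-4/3}).$$

For $\ell\ge1$, we have $d_\ell=\frac2{(d-2)!}\beta^{d-2}+O(\beta^{d-4})$, with no error when $d\le3$. The total effect of this error is $O(\mu^{d-2})$.

The derivative of $\mu\beta^{d-2}\Theta(\beta/\mu)$ has total variation $O(\mu^{d-2})$. The trapezoidal rule therefore replaces the first sum by an integral with that error. For $d=2$, the multiplicity $d_0=1$ supplies exactly the required half weight at $\beta=0$. For $d\ge3$, the corrections at the lower endpoint are $O(\mu)$.

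The remaining summand has total variation $O(\mu^{d-2})$, so it may also be replaced by its integral. This gives $B\mu^{d-1}$. Two integrations by parts identify the leading coefficient:

$$\frac2{\pi(d-2)!}\int_0^1x^{d-2}\Theta(x)\,dx=\frac2{\pi\,d!}\int_0^1\frac{x^d\,dx}{\sqrt{1-x^2}}=A .$$

This proves (2.5). Evaluate it on both sides of $\mu_k=(c_d/\lambda_k)^{1/(2s)}$ to obtain

$$\mu_k=(k/A)^{1/d}-\frac B{dA}+O(k^{-1/(3d)}),$$

which gives (2.6). ∎

### 4.2 Networks of finite width

A standard sampling argument carries the expansion over to Gram matrices.

**Corollary 4.1.** *Draw $n\ge3$ neurons independently and uniformly from $V$, and let $\mathbf G$ be their Gram matrix in $L^2(D)$. With probability at least $1-1/n$, for all $k\le n/\log n$,*

$$\lambda_k(\mathbf G)=\frac{n\,c_d}{|V|}\Big(\frac Ak\Big)^{2s/d}\Big[1+\frac{2sB}{dA}\Big(\frac Ak\Big)^{1/d}+O\Big(k^{-4/(3d)}+\sqrt{\frac{k\log n}n}\Big)\Big].$$

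*Proof.* The Radon transform maps $L^2(D)$ boundedly into $H^{(d-1)/2}(V)$ [20, §II.5]. The derivatives of order $m+1$ of $T^*u$ in $(w,b)$ are Radon transforms of polynomial multiples of $u$. Hence $\|T^*u\|_{H^s(V)}\le C\|u\|$.

Since $\dim V=d<2s$, the Sobolev inequality at scale $k^{-1/d}$ and (2.6) give

$$\|T^*u\|_\infty^2\le Ck\big(\|T^*u\|^2+k^{-2s/d}\|u\|^2\big)\le Ck\,\langle(K+\lambda_k)u,u\rangle .$$

Let $\sigma_a\in L^2(D)$ be the sampled neurons, and put $Z_a=|V|^{1/2}(K+\lambda_k)^{-1/2}\sigma_a$. Then $\|Z_a\|^2\le Ck$ and $\|\mathbb E\,Z_a\otimes Z_a\|\le1$. For such vectors, Oliveira's inequality [21, Lemma 1] states that

$$\mathbb P\Big(\Big\|\frac1n\sum_aZ_a\otimes Z_a-\mathbb E\,Z_1\otimes Z_1\Big\|>\varepsilon\Big)\le(2n)^2\exp\Big(-\frac{n\varepsilon^2}{Ck(16+8\varepsilon)}\Big).$$

The bound does not depend on the dimension, so it holds in $L^2(D)$ by approximation.

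Take $\varepsilon=C'\sqrt{k\log n/n}$ with $C'$ large. With probability at least $1-n^{-2}$, the operator $\widehat K=\frac{|V|}n\sum_a\sigma_a\otimes\sigma_a$ satisfies

$$-\varepsilon(K+\lambda_k)\le\widehat K-K\le\varepsilon(K+\lambda_k).$$

Its nonzero eigenvalues are those of $\frac{|V|}n\mathbf G$. The min–max principle gives $\big|\frac{|V|}n\lambda_k(\mathbf G)-\lambda_k\big|\le2\varepsilon\lambda_k$. A union bound over $k$ and (2.6) complete the proof. ∎

## 5. Further discussions

On the ball, a shallow network attenuates an approximate Bessel mode of frequency $\mu$ by the Gram eigenvalue $c_d\mu^{-2s}$. Up to $O(1/\mu)$, the admissible frequencies are fixed by the Bessel order $\ell-m-\frac32$ and the single function $\gamma_s$.

Some questions remain open.

- In the $m+1$ lowest angular degrees, we locate the eigenfrequencies only up to $O(1)$ and do not describe the eigenmodes. These degrees contain $O(\mu)$ of the roughly $A\mu^d$ modes below $\mu$, and Theorem 2.3 includes them.
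- We do not expect the exponent in (2.5) to be optimal. For the Laplacian on a ball, deeper exponential sum estimates give a smaller one [16].
- The exact reduction relies on the uniform distribution of the parameters. Locating individual eigenvalues for distributions adapted to a target would need a different first step.

## Appendix A. Freezing the potential

*Proof of Lemma 3.2.* Normalize $\|\varphi\|_{s-2,2s}=1$. Choose a smooth function $W\ge1/4$, bounded together with all its derivatives, with $W(x)=(1-x)^{-2}$ for $|x|\le1/2$. On $\mathbb R$, put

$$L_1=-\partial_t^2+\alpha W(t/\mu).$$

The function $L_1-L_0$ and all its derivatives are $O(\alpha\mu^{-\theta}\langle t\rangle^\theta)$.

**Step 1: from $L$ to $L_1$.** Let $\Psi$ be the inverse Fourier transform of $\xi\mapsto p(\xi^2)$. Then $p(y)=\int\Psi(\rho)\cos(\rho\sqrt y)\,d\rho$ in the sense of distributions. By (3.2), all derivatives of $\Psi$ are $O(|\rho|^{-1-2s})$ for $|\rho|\ge1$.

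For $H\ge2$, cut $\Psi$ off smoothly to $|\rho|\le H$. This gives a splitting $p=p_1+p_2$ in which, for every $a$,

$$|p_2(y)|\le C_aH^{-2s}(1+y)^{-a}.$$

By finite propagation speed, $p_1(L)$, $p_1(L_1)$ and $p_1(L_0)$ enlarge supports by at most $H$.

Take $H=\mu/8$. Since $L=L_1$ on $|t|\le\mu/2$, we have $p_1(L)\varphi=p_1(L_1)\varphi$. Hence

$$\|\tilde\chi\,p(L)\varphi-\tilde\chi\,p(L_1)\varphi\|_{0,\kappa}\le C\mu^{\kappa-2s}.$$

For $S\ge\mu/6$, the choice $H=S/4$ gives $\|p(L_0)\varphi\|_{L^2(|t|>S)}\le CS^{-2s}$. Summing over dyadic $S$,

$$\|(1-\tilde\chi)p(L_0)\varphi\|_{0,\kappa}\le C\mu^{\kappa-2s}.$$

Both errors are $O(\mu^{-\theta})$ by (3.1). It remains to bound $\|(p(L_1)-p(L_0))\varphi\|_{-s,\kappa}$.

**Step 2: a resolvent representation.** Let $M=\lfloor s\rfloor$ and $\varepsilon_s=\pi^{-1}\sin\pi(s-M)$. The Stieltjes formula for $y^{s-M}$ gives

$$\frac{y^{s-M}-1}{y-1}=\varepsilon_s\int_0^\infty\frac{z^{s-M}\,dz}{(1+z)(y+z)}.$$

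Polynomial division on $0<z<1$ then yields

$$p(y)=Q(y)+(-1)^M\varepsilon_s\int_0^1\frac{z^s\,dz}{(1+z)(y+z)}+\varepsilon_s\int_1^\infty\frac{z^{s-M}\,y^M\,dz}{(1+z)(y+z)},\tag{A.1}$$

where $Q$ has degree less than $M$ and bounded coefficients.

For $1\le a\le M$, the differential operator $L_1^a-L_0^a$ has order at most $2M-2\le2s-2$. Its coefficients and their derivatives are $O(\mu^{-\theta}\langle t\rangle^\theta)$. Thus the term $Q$ satisfies the required bound.

Write $R_a=(L_a+z)^{-1}$ for $a=0,1$, and put $\omega=\sqrt{\alpha+z}$. The kernel of $R_0$ is $e^{-\omega|t-t'|}/(2\omega)$. By the maximum principle,

$$0\le R_1(t,t')\le\omega^{-1}e^{-\omega|t-t'|/2}.\tag{A.2}$$

**Step 3: small $z$.** Let $0<z\le1$. Use $R_1-R_0=-R_1(L_1-L_0)R_0$, the bound (A.2), and $\alpha\le\omega^2$. The kernel of $R_1-R_0$ and its first derivative in $t'$ are bounded by

$$C\mu^{-\theta}\int e^{-\omega|t-x|/2}\langle x\rangle^\theta e^{-\omega|x-t'|}\,dx\le C\mu^{-\theta}\omega^{-1-\theta}\langle t'\rangle^\theta e^{-\omega|t-t'|/2}.$$

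Since $\langle t\rangle^\kappa\le C\langle t'\rangle^\kappa\langle t-t'\rangle^\kappa$ and $s-2\ge-1$, Young's inequality gives

$$\|(R_1-R_0)\varphi\|_{0,\kappa}\le C\mu^{-\theta}\omega^{-2-\theta-\kappa}\|\varphi\|_{-1,\kappa+\theta}\le C\mu^{-\theta}z^{-1-(\kappa+\theta)/2}.$$

By (3.1), this is integrable against $z^s\,dz$ on $(0,1)$.

**Step 4: large $z$.** Let $z\ge1$. On each weighted Sobolev space, $R_0$ has norm $O(1/z)$, and it gains two derivatives with norm $O(1)$. The operator $R_1$ also gains two derivatives with norm $O(1)$. To see this, start from the weighted $L^2$ bound given by (A.2) and iterate $R_1=R_0-R_0(L_1-L_0)R_1$. Duality and interpolation give the remaining orders.

Now

$$L_1^MR_1-L_0^MR_0=(L_1^M-L_0^M)R_0-L_1^MR_1(L_1-L_0)R_0 .$$

Both terms lose at most $2M-2$ derivatives, and $s-2M\ge-s$. Therefore

$$\|(L_1^MR_1-L_0^MR_0)\varphi\|_{-s,\kappa}\le C\mu^{-\theta}z^{-1}.$$

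Finally, $\varepsilon_s\int_1^\infty z^{s-M-2}\,dz\le1$ for every $s$. The last term of (A.1) thus contributes $O(\mu^{-\theta})$, uniformly in $s$. ∎
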